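# THE SIZE OF EXACT SEMIDEFINITE GLOBAL OPTIMALITY CONDITIONS FOR MIXED INTEGER PROGRAMS WITH TWO OR MORE INTEGER VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadratic objectives, the global optimality conditions of Wu, Quan and Bai for mixed integer weakly concave programs are small linear matrix inequalities. One is necessary and another is sufficient. We ask how large a linear matrix inequality with auxiliary variables must be in order to be both. Let the integer variables take $R_1\ge\dots\ge R_m$ values, and put $P=R_2\cdots R_m$. For $m\ge2$, an inequality that describes exactly the valid lower bounds of all quadratic objectives has size at least $cP^c$, where $c>0$ is an absolute constant. For $m\ge3$, the same holds for an inequality designed for a single candidate point. Without continuous variables, size $O(P\log R_1)$ suffices. In particular, the five-dimensional polytope of quadratic programming over an $R\times R$ integer grid has no semidefinite lift of size below $cR^c$. The proof rests on a differentiability theorem for low rank functions that nearly vanish on the incidences between points and lines.

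**Keywords.** Global optimality conditions, general integer variables, semidefinite lifts, positive semidefinite rank.

**AMS (MOS) subject classification:** 90C11, 90C20, 90C22, 90C46.

## 1 Introduction

We study the mixed integer weakly concave programming problem

$$(MIP)\qquad \min\ f(x)=\tfrac12x^TAx+d^Tx-g(x)\quad\text{s.t.}\quad x\in\mathcal F,$$

in which $A$ is symmetric, $g$ is convex, the sets $L,M$ partition $\{1,\dots,n\}$, and

$$\mathcal F=\{x\mid x_i\in[u_i,v_i],\ i\in L;\ \ x_j\in\{p_j,\dots,q_j\},\ j\in M\}.$$

We number the variables so that $M=\{1,\dots,m\}$ and the numbers $R_j=q_j-p_j+1\ge2$ are nonincreasing. Put $P=R_2\cdots R_m$.

Following [3] and [11], Wu, Quan and Bai [17] gave a necessary condition $[NC1]$ and a sufficient condition $[SC1]$ for global optimality of $\bar x\in\mathcal F$. For $g=0$, these compare $A$ or its diagonal with a diagonal matrix whose entries are maxima of at most two linear functions of $(A,d)$. The two conditions agree when $A$ is diagonal, but not in general. Their size does not depend on the ranges $R_j$. It is natural to hope that the gap can be closed by a moderately larger condition of the same kind, at least when there are only a few variables.

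Any such condition must handle $g=0$, and we restrict attention to that case. A *semidefinite condition of size $r$* on data $\theta$ has the form

$$\text{there exists }\xi\text{ such that }\mathcal M(\theta,\xi)\succeq0,$$

where $\mathcal M$ is an affine map into the symmetric $r\times r$ matrices. Both $[NC1]$ and $[SC1]$ are of this form, with size $O(n)$. We use two measures.

- $s(\mathcal F)$ is the least size of a condition on $(A,d,\gamma)$ that is equivalent to $\min_{\mathcal F}f\ge\gamma$. Taking $\gamma=f(\bar x)$ gives a necessary and sufficient condition at every $\bar x$.
- $s(\mathcal F,\bar x)$ is the least size of a condition on $(A,d)$ that is equivalent to global optimality of the given point $\bar x$. Here $\mathcal M$ may depend on $\bar x$ in any way.

Several results support the hope above. One integer variable needs only size $O(\log R_1)$ [4], and two continuous variables need only constant size [1]. Integer quadratic programming is solvable in polynomial time in the plane [6], and indeed in every fixed dimension [2].

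The known obstructions are of other kinds. Reference [14] and the recent exponential bounds in [12], [16], [18] concern a growing number of binary variables, a case for which we claim nothing new. In fixed dimension, lower bounds polynomial in the number of vertices are known for generic polytopes [10] and through counting arguments [5]. For a given polytope, the algebraic degree method of [8], [9] yields about the square root of the logarithm of that number.

In this paper we prove that, for absolute constants $c,C>0$,

$$s(\mathcal F)\ge cP^c\ \ (m\ge2),\qquad s(\mathcal F,\bar x)\ge cP^c\ \ (m\ge3),\qquad s(\mathcal F,\bar x)\le s(\mathcal F)\le CP\log R_1\ \ (L=\emptyset).$$

Thus one variable of large range is cheap, while a second one already costs a fixed power of its range. The lower bounds use only convex objectives with $\operatorname{rank}A\le2$.

The idea is as follows. A small condition would express $t^2-\rho^2$ as a sum of squares of low rank functions, where $t$ is the offset of a grid point from a line that misses the grid by at least $\rho$. We show that such functions are locally divisible by $t$ up to a small remainder. Repeated division makes the remainder so small that the term $\rho^2$ gives a contradiction.

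Section 2 proves the division theorem. Section 3 applies it to the grid, and Section 4 derives the results for $(MIP)$.

## 2 Low rank functions of a point and a line

The notation of Sections 2 and 3 is independent of that of $(MIP)$. We write points as $x=(z,y)$ and lines as $h=(a,b)$, and put

$$t(h,x)=y-az-b.$$

Let $\mu_t$ be the measure $da\,db\,dz$ on the pairs with offset $t$. The rank of a function $F(h,x)$ is its rank as a matrix. If $|F|\le1$ and the rank is at most $r$, then Cramer's rule, applied to a minor of nearly maximal absolute value, gives

$$F(h,x)=\langle u(h),v(x)\rangle,\qquad u,v\in\mathbb R^r,\quad |u_i|\le1,\quad |v_i|\le2.\tag{2.1}$$

All objects depend on a parameter $N$ that tends to infinity along a sequence, and $r=N^{o(1)}$. Constants do not depend on $N$. We use the following terms.

- $X\lesssim Y$ means $X\le N^{o(1)}Y$.
- A quantity is *negligible* if it is at most $N^{-c}$ for some constant $c>0$ and all large $N$. An event holds *with high probability* if its complement has negligible probability.
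- A *small power* is $N^\gamma$, where the constant $\gamma>0$ is sufficiently small in terms of the constants chosen before it.
- A *kernel* is a measurable $F$ of rank at most $r$, with $|F|\le1$, that vanishes outside a fixed bounded set.
- $F\prec\Phi$ means that $\sup_t\mu_t\{|F|>N^\delta\Phi(|t|)\}$ is negligible for every constant $\delta>0$. The argument of $\Phi$ is denoted by $\tau$.

A conclusion proved for all sequences is uniform over any family that satisfies the hypotheses uniformly: take a nearly worst member for each $N$. We use this fact freely.

For $0<s<1$, consider the following statement.

$[H_s]$ *If $F$ is a kernel, $\varepsilon=N^{-e}$ with constant $e>0$, and $\mu_0\{|F|>\varepsilon\}$ is negligible, then $F\prec\varepsilon+\tau^s$.*

We first prove $[H_{1/4}]$, and then show that the exponent improves itself. The first lemma is a form of outlier removal; compare [7] and [15].

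**Lemma 2.1.** *Let $\mu$ be a probability measure, $v$ a bounded measurable map into $\mathbb R^r$, and $L\ge1$. There is a weight $w$ with values in $[0,1]$ and $\mu\{w<1\}\le r/L^2$ such that the seminorm $\|\xi\|_\mu:=\|w\langle\xi,v\rangle\|_{L^2(\mu)}$ satisfies*

$$|w(x)\langle\xi,v(x)\rangle|\le L\|\xi\|_\mu\quad\text{for all }x,\xi.\tag{2.2}$$

*Moreover:*

(a) *If $\mu\{|w\langle\xi,v\rangle|>M\}\le1/(2L^2)$, then $\|\xi\|_\mu\le2M$.*

(b) *Let $w'$ be the weight of a second pair $(\mu',u)$, and let $F=\langle u,v\rangle$. If $(\mu'\times\mu)\{|F|>M\}\le1/(2L^4)$, then $\|w'wF\|_2\le2M$ and $\sup|w'wF|\le2L^2M$.*

*Proof.* Start with $w_0=1$. Given $w_k$ and its seminorm $\|\cdot\|_k$, put

$$\Lambda_k(x)=\sup\{|\langle\xi,v(x)\rangle|:\|\xi\|_k\le1\},\qquad w_{k+1}=\min\{1,L/\Lambda_k\}.$$

By induction the weights decrease, and $w_k>0$ and $\Lambda_k<\infty$ almost everywhere. Expansion in an orthonormal basis gives $\int w_k^2\Lambda_k^2\,d\mu\le r$. Hence

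$$L^2\mu\{w_{k+1}<1\}\le\int w_{k+1}^2\Lambda_k^2\,d\mu\le r.$$

Also $w_{k+1}|\langle\xi,v\rangle|\le L\|\xi\|_k$ everywhere, so $w=\lim w_k$ has the required properties. In (a) we have $\|\xi\|_\mu^2\le M^2+\frac12\|\xi\|_\mu^2$. Part (b) follows in the same way, since two applications of (2.2) give $\sup|w'wF|\le L^2\|w'wF\|_2$. □

Let $\mathcal Rf(a,b)=\int f(z,az+b)\,dz$ be the Radon transform, and let $\Delta_\theta$ denote the forward difference with step $\theta$ in the last variable. The next estimates are classical. Their spherical analogue was used in [13] to obtain Hölder continuity of Schur multipliers, and Lemma 2.3 adapts that idea.

**Lemma 2.2.** *If $f$ is bounded and has bounded support, then $\|\Delta_\theta\mathcal Rf\|_2^2\le4\pi|\theta|\,\|f\|_2^2$. If also $0\le f\le1$ and $\int f=p$, then $\int_{|a|\le1}(\mathcal Rf)^2\le Cp^{3/2}$.*

*Proof.* The Fourier transform of $\mathcal Rf$ in $b$ is $\hat f(-a\xi,\xi)$. The first claim follows from Plancherel's theorem and $|e^{2\pi i\xi\theta}-1|^2\le4\pi|\xi\theta|$.

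For the second, average $\mathcal Rf(a,b+\theta)$ over $0\le\theta\le\sqrt p$. The average is at most $\sqrt p$ and has integral $2p$ over $|a|\le1$. Its squared $L^2$ distance from $\mathcal Rf$ is at most $4\pi p^{3/2}$. □

**Lemma 2.3.** *$[H_{1/4}]$ holds.*

*Proof.* Let $F$ vanish outside $[-C_1,C_1]^4$, and put $C_0=2C_1+3$. Let $\mu_0\{|F|>\varepsilon\}\le\kappa:=N^{-c}$, where $c$ may be taken arbitrarily small. Call $M$ a *bound at scale $\lambda$* if $\sup_{|t|\le C_0\lambda}\mu_t\{|F|>N^\delta M\}$ is negligible for every $\delta>0$. The number 1 is a bound at scale 1.

We show that a bound $M$ at scale $\lambda\le1$ gives the bound $\varepsilon+\kappa^{1/4}M$ at scale $\kappa\lambda$. A fixed number of repetitions then gives $F\prec\varepsilon+\kappa^{-1/4}\tau^{1/4}$. This suffices because $c$ is arbitrarily small.

Cover the lines in $[-C_1,C_1]^2$ by $O(\lambda^{-2})$ disjoint squares $Q$ of side $\lambda$ with centres $h_Q$, and put

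$$T_Q=\{x:|z|\le C_1,\ |t(h_Q,x)|\le(C_1+2)\lambda\}.$$

On $Q\times T_Q$ we have $|t|\le C_0\lambda$. These products contain all pairs in the support of $F$ with $|t|\le\lambda$.

Fix $\delta$ and a small power $L$. By Markov's inequality, Lemma 2.1(b) applies to the uniform measures on $Q$ and $T_Q$ for all but a negligible fraction of the squares. Put $\ti{}\tilde F=w'wF$ on these products and $\tilde F=0$ elsewhere. Then $|\tilde F|\le M':=2L^2N^\delta M$. For $|t|\le\lambda$, we have $\tilde F=F$ outside a set of negligible $\mu_t$-measure.

Shear each product and rescale it to unit size. Apply (2.1) to $\tilde F^2/M'^2$, which has rank at most $r^2$. Its integral at the rescaled offset $t'$ is $\sum_i\int u_i(a,b)\,\mathcal Rv_i(a,b+t')\,da\,db$. By Lemma 2.2, this differs from its value at $t'=0$ by $\lesssim|t'|^{1/2}$. Summing over $Q$, we get for $|t|\le C_0\kappa\lambda$

$$\int\tilde F^2d\mu_t\lesssim\int\tilde F^2d\mu_0+\kappa^{1/2}M'^2\lesssim\varepsilon^2+\kappa^{1/2}M'^2.$$

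Since $\delta$ and the exponent of $L$ are arbitrarily small, Markov's inequality gives the new bound. □

The next lemma says that approximate solutions of a certain linear equation are smooth, even when the equation fails on a small set.

Give $\Omega=[-1,1]^2$ the uniform probability measure. Write $a$ for the first coordinate of $h\in\Omega$ and $z$ for that of $x\in\Omega$. Let $L=N^\gamma$ with constant $\gamma>0$, and let $\phi,\psi:\Omega\to\mathbb R^r$ be bounded. Put $|A|=\|\langle A,\phi\rangle\|_2$ and $|B|=\|\langle\psi,B\rangle\|_2$, and assume

$$\sup|\langle A,\phi\rangle|\le L|A|,\qquad\sup|\langle\psi,B\rangle|\le L|B|\qquad(A,B\in\mathbb R^r).$$

Fix $\varepsilon_1\ge0$. A pair of measurable maps $A(h,b)$, $B(x,y)$ is a *solution of size $M$* if, for every fixed bounded interval $I$:

- $|\langle A(h,b),\phi(x)\rangle+\langle\psi(h),B(x,b+az)\rangle|\lesssim\varepsilon_1$ outside a subset of $\Omega^2\times I$ of measure $\lesssim L^{-20}$;
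- $|A|,|B|\lesssim M+\varepsilon_1$ outside subsets of $\Omega\times I$ of measure $\lesssim L^{-16}$.

Solutions may be translated in $b$ and $y$ simultaneously. A linear combination of $O(\log N)$ solutions with bounded coefficients is again a solution, and sizes combine by the triangle inequality.

**Lemma 2.4.** *Let $\kappa=N^{-k}\le L^{-20}$ with $k$ constant, let $|t|\le\kappa$, and put $\mathcal D_t=\Delta_t-(t/\kappa)\Delta_\kappa$. If $(A,B)$ is a solution of size $M$, then $\Delta_t(A,B)$ has size $L^{20}\kappa M$ and $\mathcal D_t(A,B)$ has size $L^{40}\kappa^2M$.*

*Proof.* 1°. We first show that $\Delta_\theta(A,B)$ has size $M/L$ when $|\theta|\le L^{-20}$. By symmetry it is enough to treat $A$.

Put $M_1=M+\varepsilon_1$. Let $\tilde B$ equal $B$ outside its exceptional set for $y$ within distance 2 of $I$, and let it be zero elsewhere. Let $q(h,b)$ be the measure of those $x$ for which the equation fails or $B\ne\tilde B$ at $(x,b+az)$.

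The first kind of failure contributes a function with integral $\lesssim L^{-20}$. The second contributes the Radon transform of a function with values in $[0,1]$ and integral $\lesssim L^{-16}$. By Lemma 2.2, its square has integral $\lesssim L^{-24}$. Hence $q\le L^{-4}$ outside measure $\lesssim L^{-16}$.

Let $\langle\tilde A(h,b),\phi\rangle$ be the orthogonal projection of the function $x\mapsto-\langle\psi(h),\tilde B(x,b+az)\rangle$ onto the span of the coordinates of $\phi$. Outside measure $\lesssim L^{-16}$ we then have

$$|A-\tilde A|\lesssim\varepsilon_1+\sqrt q\,LM_1\le\varepsilon_1+M_1/L.$$

Choose orthonormal bases $\phi_i$ and $\psi_j$ of the two spans. The coordinates of $\tilde A$ are $-\sum_j\psi_j(h)\mathcal Rf_{ij}(a,b)$, where $f_{ij}(z,y)$ is obtained from $\phi_i(x)\tilde B_j(x,y)$ by integrating out the second coordinate of $x$. We have $|\psi_j|\le L$ and $\|f_{ij}\|_2\lesssim M_1$. Lemma 2.2 therefore gives

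$$\int|\Delta_\theta\tilde A|^2\lesssim L^2M_1^2|\theta|.$$

So $|\Delta_\theta\tilde A|\le M_1/L$ outside measure $\lesssim L^{-16}$, and the claim follows.

2°. For each fixed $j$ and all $|\theta|\le L^{-20}$, the pair $\Delta_\theta(A,B)$ has size $(L^{20}|\theta|+L^{-j})M$. This is clear for $j=0$. To pass from $j$ to $j+1$, use Marchaud's identity

$$\Delta_\theta=2^{-n}\Delta_{2^n\theta}-\sum_{i=0}^{n-1}2^{-i-1}\Delta_{2^i\theta}^2.$$

Take $n$ maximal subject to $2^n|\theta|\le L^{-20}$ and $2^n\le L^{j+1}$, so that $n=O(\log N)$. The first term has the required size. In each square, apply the induction hypothesis to one factor and 1° to the other.

Now fix $j$ with $L^{-j}\le\kappa$. This gives the claim for $\Delta_t$. Applied twice, it gives size $L^{40}\kappa^2M$ for $\Delta_\theta\Delta_{\theta'}(A,B)$ whenever $|\theta|,|\theta'|\le\kappa$.

3°. Choose $t'=2t\pm\kappa$ in $[-\kappa,\kappa]$. By the identity $\Delta_{\theta+\theta'}=\Delta_\theta+\Delta_{\theta'}+\Delta_\theta\Delta_{\theta'}$, the operator $2\mathcal D_t-\mathcal D_{t'}$ is a signed sum of at most three second differences with steps at most $\kappa$. Iterating $\lceil2\log_2(1/\kappa)\rceil$ times proves the last claim. □

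The following lemma is the main step. It applies $[H_s]$ to points and to lines separately, so that the two errors multiply.

**Lemma 2.5.** *Assume $[H_s]$. Let $F=\langle u,v\rangle$ be a kernel with $F\prec\Phi(\tau)=\varepsilon+K\tau^{s'}$, where $\varepsilon,K>0$ and $0<s'<1$. Let $\kappa=N^{-k}$ with constant $k>0$, let $0<\lambda=O(\kappa^8)$, and put*

$$\varepsilon_*=\Phi(\kappa^2\lambda)+\kappa^{4s}\Phi(\lambda/\kappa^2).$$

*For every $\delta>0$ there is a vector function $g(x,a_0,\omega)$ such that, uniformly for $|t|\le\kappa\lambda$, the inequalities*

$$|F(h,x)|\le N^\delta(\kappa\Phi(\lambda)+\varepsilon_*),\tag{2.3}$$

$$|F(h,x)-t\langle u(h),g(x,a_0,\omega)\rangle|\le N^\delta(\kappa^2\Phi(\lambda)+\varepsilon_*)\tag{2.4}$$

*hold outside a set of negligible measure. Here $(h,x)$ carries the measure $\mu_t$, the difference $a_0-a$ is uniform in $[-\sqrt\lambda/2,\sqrt\lambda/2]$, and $\omega$ is uniform in $[0,1]^3$.*

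*Proof.* It suffices to obtain the factor $N^{7\delta}$ in place of $N^\delta$.

1°. *Random frames.* For $\mathfrak g=(z_0,a_0,b_0)$ put

$$\mathfrak gx=(z+z_0,\ y+a_0(z+z_0)+b_0),\qquad\mathfrak gh=(a+a_0,\ b+b_0-az_0).$$

These maps preserve $t$. They form the Heisenberg group, on which Lebesgue measure is left and right invariant. The substitution $(z,y)\leftrightarrow(a,-b)$ exchanges points and lines and preserves this structure.

Take $\mathfrak g$ uniform in a large fixed cube, and write $u_h=u(\mathfrak gh)$ and $v_x=v(\mathfrak gx)$. For a fixed bounded pair $(h,x)$, the law of $(\mathfrak gh,\mathfrak gx)$ is a constant multiple of $\mu_{t(h,x)}$ on a set that covers the support of $F$.

2°. *Moving a point vertically.* Put $\ell=\kappa^2\sqrt\lambda$ and $D=\lambda/\kappa^2$, so that $D/\ell=O(1)$. Define

$$\Pi_x(z',y')=x+\big(\ell(z'-\omega_1),\ D(y'-\omega_2-\omega_3(z'-\omega_1))\big).$$

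Let $\pi$ be the uniform measure on $\Pi_x([0,1]^2)$. Let $\nu$ be the uniform measure on the segment $\{x+(\ell(z'-\omega_1),\theta):0\le z'\le1\}$. Form the seminorms of Lemma 2.1 for $v\circ\mathfrak g$, using a small power $L_0\le N^\delta$. We claim that, uniformly for bounded $x$ and $|\theta|\le\lambda\log N$, with high probability

$$|\langle\xi,v_x\rangle|\le L_0^2\big(\|\xi\|_\nu+\kappa^{2s}\|\xi\|_\pi\big)\quad\text{for all }\xi.\tag{2.5}$$

Write $\mathfrak g\Pi_x=\mathfrak g'\circ\operatorname{diag}(\ell,D)$. By invariance, the joint law of $(\mathfrak g',\omega)$ has bounded density and bounded support. It is therefore enough to prove the claim uniformly for fixed $\mathfrak g'$ and random $\omega$. In the primed coordinates, $x$ is the point $(\omega_1,\omega_2)$. The segment lies on the line $h'$ of slope $\omega_3$ from which this point has offset $-\theta/D$.

For each line $h'\in[-2,2]^2$, let $\|\cdot\|_{h'}$ be the seminorm of its part over $0\le z'\le1$. By the Gram–Schmidt process choose an orthonormal basis $\xi_i(h')$ for

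$$\|\xi\|_\pi^2+\kappa^{-4s}\|\xi\|_{h'}^2,$$

modulo its null space. Let $w$ be the weight of $\pi$, and express $v$ in the primed coordinates. The functions

$$F_i(h',x')=L_0^{-1}w(x')\langle\xi_i(h'),v(x')\rangle,\qquad x'\in[0,1]^2,$$

extended by zero, are kernels by (2.2). Applying (2.2) on each line shows that $\mu_0\{|F_i|>\kappa^{2s}\}=O(r/L_0^2)$.

Since $|\theta|/D\lesssim\kappa^2$, statement $[H_s]$ gives $|F_i|\le L_0^{1/2}\kappa^{2s}$ at our pair, for all $i$, with high probability. Also $w(\omega_1,\omega_2)=1$ with high probability, and then null vectors contribute nothing by (2.2). Expanding $\xi$ in the basis proves (2.5).

When (2.5) holds, the Hahn–Banach theorem gives a vector $T(x,\theta)$ with

$$|\langle\xi,T\rangle|\le L_0^2\|\xi\|_\nu,\qquad|\langle\xi,T-v_x\rangle|\le L_0^2\kappa^{2s}\|\xi\|_\pi\qquad\text{for all }\xi.\tag{2.6}$$

Take the shortest such vector, and take $T=0$ if there is none. For $\theta=0$ use instead $T=v_x$, with $\nu$ the point mass at $x$. Note that $T$ depends only on $\mathfrak gx$, $a_0$, $\omega$ and $\theta$. Define $T'(h,\theta)$ and the measures $\nu',\pi'$ for lines in the same way.

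3°. *The linear equation.* From now on measure $a,z$ in units of $\sqrt\lambda$, and $b,y,t,\theta$ in units of $\lambda$. For $h=(a,b_h)$ and $x=(z,y_x)$ in $\Omega$, put

$$U(h,b)=T'(h,b-b_h),\qquad V(x,y)=T(x,y-y_x).$$

A vector $T$ with $|\langle\xi,T\rangle|\le K_1\|\xi\|_\mu$ for all $\xi$ equals $\int\chi wv\,d\mu$ for some $\chi$ with $\|\chi\|_2\le K_1$. Its inner product with a vector of the same kind for lines is therefore at most $K_1K_1'\|w'wF\|_{L^2(\mu'\times\mu)}$. Suppose that the original offsets on the support of $\mu'\times\mu$ are at most $\tau$. Then 1°, Markov's inequality and Lemma 2.1(b) bound this norm by $2N^\delta\Phi(\tau)$ with high probability, because $L_0$ is a small power.

Let $y=b+az$ and $|b|\le\frac12\log N$. The original offsets are $O(\kappa^2\lambda)$ on $\nu'\times\nu$ and $O(\lambda/\kappa^2)$ on $\pi'\times\pi$. We use (2.6) in the identity

$$\langle U-u_h,v_x\rangle+\langle u_h,V\rangle=\langle U,V\rangle-\langle U-u_h,V-v_x\rangle.$$

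For each $(h,x,b)$, uniformly, we obtain with high probability

$$|\langle U(h,b)-u_h,v_x\rangle+\langle u_h,V(x,b+az)\rangle|\le\varepsilon_1:=N^{6\delta}\varepsilon_*.\tag{2.7}$$

In the same way $|\langle U(h,b)-u_h,v_x\rangle|\le M:=N^{6\delta}\Phi(\lambda)$ with high probability.

Now choose a further small power $L$, and fix $|t|\le\kappa$. With high probability, $(\mathfrak g,\omega)$ has the following two properties.

- The last two inequalities fail on a set of $(h,x,b)$ of measure at most $L^{-20}$.
- For each $\theta\in\{0,-t,\kappa\}$, inequality (2.7) with $b=y_x-az+\theta$ fails on a set of $(h,x)$ of measure at most $L^{-20}$.

Fix such a pair $(\mathfrak g,\omega)$. Let $w,w'$ be the weights of $v_x,u_h$ on $\Omega$ with parameter $L$, and put

$$\phi=wv_x,\qquad\psi=w'u_h,\qquad A=w'(U-u_h),\qquad B=wV.$$

By Markov's inequality and Lemma 2.1(a), the pair $(A,B)$ is a solution of size $M$.

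4°. *Evaluation at $y_x$.* Let $(\mathcal D,M')$ be either $(\Delta_{-t},\,L^{20}\kappa M+\varepsilon_1)$ or $(\mathcal D_{-t},\,L^{40}\kappa^2M+\varepsilon_1)$. By Lemma 2.4, $|\mathcal DA|\lesssim M'$ outside measure $\lesssim L^{-16}$.

Given $h$, the number $y_x-az$ has bounded density. The second property above therefore gives

$$|\langle\psi(h),\mathcal DB(x,y_x)\rangle|\lesssim LM'$$

outside a set of $(h,x)$ of measure $\lesssim L^{-16}$. Apply Markov's inequality, Lemma 2.1(a) and (2.2). For $x$ outside measure $\lesssim L^{-14}$, this expression is then $\lesssim L^2M'$ for *every* $h\in\Omega$.

Take $a,z,y_x$ uniform in $[-\frac12,\frac12]$, and let $h=(a,y_x-az-t)$. Both $h$ and $x$ have bounded densities on $\Omega$, so both weights equal 1 with high probability. Thus

$$|\langle u_h,\mathcal DV(x,y_x)\rangle|\lesssim L^2M'.$$

Here $\langle u_h,V(x,y_x)\rangle$ is the value of $F$. Also, (2.7) with $b=b_h$ gives $|\langle u_h,V(x,y_x-t)\rangle|\le\varepsilon_1$ with high probability. By 1°, the two choices of $\mathcal D$ now give (2.3) and (2.4), with

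$$g=\frac{V(x,y_x+\kappa)-v_x}{\kappa\lambda}.\qquad\square$$

Put $S=[-1,1]^2$ and $\mathcal L=[-1,1]\times[-3,3]$. The *tube* of width $d$ around $h_1=(a_1,b_1)$ consists of the points $(z,a_1z+b_1+dy')$ with $(z,y')\in S$ and the lines $h_1+dh'$ with $h'\in\mathcal L$. In these tube coordinates the offset is $t'=t/d$, and $|t'|\le5$.

**Theorem 2.1. (Division theorem)** *Statement $[H_s]$ holds for every $s<1$. Moreover, let $d=1/N$, and let $F$ be a kernel for which $\mu_0\{|F|>d^2\}$ is negligible. Choose $h_1$ uniformly in $\mathcal L$. Then there is a random function $G$ of rank at most $r$ on the tube of width $d$ around $h_1$ such that*

$$|F-tG|\le d^{1.11}$$

*with high probability, at a uniformly chosen line and point of the tube.*

*Proof.* Assume $[H_s]$ and let $s<s'<\min\{1,4s/3\}$. Let $F$ and $\varepsilon$ be as in $[H_{s'}]$. By $[H_s]$ we have $F\prec\varepsilon+K\tau^{s'}$ with $K=\varepsilon^{-s'/s}$.

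Given any such bound with $K$ a positive power of $N$, put $\kappa=K^{-1/10}$. For $0<|t|\le\kappa^9$, inequality (2.3) with $\lambda=|t|/\kappa$ improves the bound to

$$3\varepsilon+K|t|^{s'}\big(\kappa^{1-s'}+\kappa^{s'}+\kappa^{4s-3s'}\big).$$

For $|t|>\kappa^9$ we have $|F|\le1\le K^{0.9}|t|^{s'}$. So $K$ can be replaced by $K^{1-c}$, where $c>0$ depends only on $s$ and $s'$. Repeating this proves $[H_{s'}]$. Starting from Lemma 2.3, we reach every $s<1$.

For the second claim, apply (2.4) with $\Phi(\tau)=d^2+\tau^s$, $\kappa=d^{1/9}$ and $\lambda=5\kappa^8$. The error is $O(N^\delta d^{10s/9})$. This is at most $d^{1.11}$ when $s$ is close to 1 and $\delta$ is small.

Choose $\omega$ uniformly, choose $a_0$ uniformly within $\sqrt\lambda/4$ of $a_1$, and put $G=\langle u(h),g(x,a_0,\omega)\rangle$. The resulting law of $(h,x,a_0,\omega)$ is at most a constant times the average, over $|t|\le5d$, of the measures in Lemma 2.5. □

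## 3 A lower bound for lines that miss a grid

For an integer $R\ge2$ put $Z_R=\{0,1/R,\dots,(R-1)/R\}$, $\rho=R^{-2.002}$, and

$$H_R=\{h\in\mathcal L:\ |t(h,x)|\ge\rho\ \text{ for all }x\in Z_R\times R^{-1}\mathbb Z\}.$$

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. If $U_h$ and $V_x$ are positive semidefinite matrices of order $r$ and*

$$\operatorname{tr}(U_hV_x)=t(h,x)^2-\rho^2\qquad(h\in H_R,\ x\in Z_R^2),\tag{3.1}$$

*then $r\ge cR^c$.*

*Proof.* Otherwise there is a sequence $R\to\infty$ with $r=R^{o(1)}$. Put $N=R^{1/500}$ and $d=1/N$. For $0\le j\le850$ define

$$\sigma_j^2=N^{j-1000},\qquad\rho_j=\sigma_j^2/N,\qquad e_j=5N^{-j/10},\qquad B_j=N^{j/1000}.$$

A *configuration of level $j$* consists of:

- a set $X\subset S$ of at least $c\sigma_j^{-2}$ points, with mutual distances at least $\sigma_j$ in the maximum norm;
- a set $H\subset\mathcal L$ whose complement has negligible measure;
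- measurable functions $E_k$ and $Q$ on $H\times X$, whose number and ranks are $N^{o(1)}$, such that

$$\sum_kE_k^2+\rho_j^2=tQ,\qquad|E_k|\le\min\{e_j,B_j|t|\}.\tag{3.2}$$

We construct such configurations for all $j\le850$, and then show that the last one cannot exist. We omit the index $j$ where possible. The separation of $X$ gives, for $x\in X$ and $D\ge\sigma$,

$$\sum_{0<|x-\tilde x|\le D}|x-\tilde x|^{-1}=O(D/\sigma^2),\qquad\sum_{\tilde x\ne x}|x-\tilde x|^{-2}\lesssim\sigma^{-2}.\tag{3.3}$$

Write $x-\tilde x=(\bar z,\bar y)$. If $x\ne\tilde x$ and $\eta\le\sigma/2$, then

$$\operatorname{meas}\{|a|\le1:|\bar y-a\bar z|\le\eta\}=O(\eta/|x-\tilde x|),\tag{3.4}$$

because this set is empty unless $|\bar z|\ge|x-\tilde x|/2$.

1°. *Level 0.* Take $X=Z_R^2$, $H=H_R$ and $Q=t$. The complement of $H_R$ has measure $O(R^2\rho)=O(1/N)$. Replace each $U_h$ by the positive semidefinite solution of (3.1) of least Frobenius norm, which is semialgebraic in $h$. Let the $E_k$ be the entries of $U_h^{1/2}V_x^{1/2}$. They have rank at most $r$, and (3.2) holds.

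In 2°–4° we pass from level $j<850$ to level $j+1$.

2°. *Passing to kernels.* Put $F_k(h,x')=E_k(h,x)/e$ for $h\in H$ and $x'\in x+[0,\sigma)^2$, and put $F_k=0$ elsewhere. We verify the hypothesis of Theorem 2.1.

Let $\chi_\eta$ be the uniform density on $[-\eta,\eta]$. Then

$$\int F_k^2\,d\mu_0\le4\sigma^2\sum_{x\in X}\int_H(E_k/e)^2\,\chi_{2\sigma}(t)\,dh.$$

Take $\eta=N^{20}\sigma^2\le\sigma$. Where $|t|\le\eta$, we have $|E_k|/e\le B\eta/e\le N^{-44}$. With $\chi_\eta$ in place of $\chi_{2\sigma}$, the right side would therefore be $O(N^{-88})$.

To bound the difference, put $J=\chi_{2\sigma}-\chi_\eta$ and $\beta(a)=\max\{0,2-|a|\}$. For any function $\varphi$ on $X$ with $|\varphi|\le2$,

$$\Big\|\sigma^2\sum_x\varphi(x)J(t(\cdot,x))\Big\|_{L^2(\mathcal L)}^2\le4\sigma^4\sum_{x,\tilde x}\Big|\int\beta(a)\,(J*J)(\bar y-a\bar z)\,da\Big|.\tag{3.5}$$

The function $J*J$ has integral zero, support in $[-4\sigma,4\sigma]$, $L^1$ norm at most 4, and supremum $O(1/\eta)$. The $O(\sigma^{-2})$ pairs at distance at most $20\sigma$ contribute $O(1/\eta)$ each. For any other pair, the integral vanishes unless $|\bar z|\ge|x-\tilde x|/3$. In that case it is $O(\sigma/|x-\tilde x|^2)$, since $\beta$ is Lipschitz.

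By (3.3), the quantity in (3.5) is $\lesssim\sigma^2/\eta+\sigma\lesssim N^{-20}$. Applying (2.1) to $(E_k/e)^2$ now gives $\int F_k^2\,d\mu_0\lesssim N^{-10}$. Hence $\mu_0\{|F_k|>d^2\}\lesssim N^{-6}$.

3°. *Choosing a tube.* Take a random tube as in Theorem 2.1. It contains $O(d/\sigma^2)$ points of $X$, and $d|X|/3$ points on average. So it contains at least $d|X|/6$ points with probability bounded away from zero.

Call two points of the tube *close* if their distance in tube coordinates is less than $\sigma_{j+1}=\sigma/\sqrt d$. Such points satisfy $|\bar y-a_1\bar z|<\sigma\sqrt d$ and $|x-\tilde x|\le2\sigma/\sqrt d$. By (3.3) and (3.4), the expected number of close pairs is $O(d|X|)$.

Let $G_k$ be given by Theorem 2.1 for $F_k$, and let $\zeta$ be uniform in $[0,\sigma)^2$. Only $O(1/\sigma)$ points of $X$ leave the tube when shifted by $\zeta$. The squares $x+[0,\sigma)^2$ are disjoint, so averaging over $\zeta$ shows the following. With high probability, for all but a negligible fraction of the pairs in the tube and for all $k$,

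$$h\in H,\qquad|t(h,x)|\ge d^{1.1},\qquad|E_k(h,x)/e-t(h,x+\zeta)G_k(h,x+\zeta)|\le d^{1.11}.\tag{3.6}$$

Here the points are counted relative to $d|X|$.

We can therefore fix a tube, a shift $\zeta$ and functions $G_k$ for which this holds, and for which the tube has at least $d|X|/6$ points and $O(d|X|)$ close pairs.

4°. *Dividing by $t$.* Put $\tilde G_k(h,x)=eG_k(h,x+\zeta)$. At a pair satisfying (3.6) we have $G_k=O(d^{-2})$, and the shift changes $t$ by $O(\sigma)=O(N^{-75})$. At such a pair, therefore,

$$|E_k-t\tilde G_k|\le2ed^{1.11},\qquad|\tilde G_k|\le B+2ed^{0.01}\le2B.$$

Both functions have rank $N^{o(1)}$. Apply Lemma 2.1(b) to each of them with a small power $L$. After we delete a negligible fraction of the lines and points, the two bounds hold for *all* remaining pairs, up to a factor $2L^2$.

By Turán's theorem, a constant fraction of the remaining points contains no close pair. These points and the remaining lines, in tube coordinates, form the new sets $X$ and $H$. Define

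$$E_k'=\frac{E_k-t\tilde G_k}{d},\qquad Q'=\frac Qd-\sum_k\big(2E_k'\tilde G_k+t'\tilde G_k^2\big).$$

Then $\sum_kE_k'^2+\rho_{j+1}^2=t'Q'$, and all ranks are $N^{o(1)}$. Moreover,

$$|E_k'|\le4L^2ed^{0.11}\le e_{j+1},\qquad|E_k'|\le(1+4L^2)B|t'|\le B_{j+1}|t'|.$$

This is a configuration of level $j+1$.

5°. *Level 850.* Now $\sigma^2=N^{-150}$, $\rho_{850}=N^{-151}$ and $e^2=25N^{-170}$. For all but a negligible fraction of the pairs we have $|t|\ge1/N$, and then (3.2) gives $|Q|\lesssim N^{-169}$. By Lemma 2.1(b), after deleting a negligible fraction of the lines and points,

$$|Q|\le N^{-168}\quad\text{on all of }H\times X.\tag{3.7}$$

Let $Y(h)$ be the number of $x\in X$ with $|t(h,x)|\le\sigma^2$. Then $\int_{\mathcal L}Y\ge c$. By (3.3) and (3.4), $\int_{\mathcal L}Y^2=O(1)$. Hence the set $\{Y>0\}$ has measure bounded away from zero, and so it meets $H$. At the resulting pair, (3.2) gives

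$$|Q|\ge\rho_{850}^2/\sigma^2=N^{-152},$$

which contradicts (3.7). □

## 4 Necessary and sufficient global optimality conditions for (MIP)

We return to the notation of Section 1. The following lemma is the standard passage from lifts to factorizations; see [9].

**Lemma 4.1.** *Let $\mathcal K=\{\theta:\mathcal M(\theta)\succeq0\}$ be nonempty, where $\mathcal M$ is affine of order $r$. If an affine function $\ell$ is nonnegative on $\mathcal K$, then there is $V\succeq0$ of order $r+1$ such that $\ell(\theta)=\operatorname{tr}(\operatorname{diag}(\mathcal M(\theta),1)V)$ on $\mathcal K$.*

*Proof.* Restrict $\theta$ to the affine hull of $\mathcal K$. Compress $\mathcal M$ to its range at a relative interior point, which contains its range at every point of $\mathcal K$. The compressed inequality is strictly feasible. Semidefinite duality then writes $\ell$ as $\operatorname{tr}(\mathcal MV_0)$ plus a nonnegative constant, with $V_0\succeq0$. □

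**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold.*

(i) *If $m\ge2$, then $s(\mathcal F)\ge cP^c$.*

(ii) *If $m\ge3$, then $s(\mathcal F,\bar x)\ge cP^c$ for every $\bar x\in\mathcal F$.*

(iii) *If $L=\emptyset$, then $s(\mathcal F,\bar x)\le s(\mathcal F)\le CP\log R_1$.*

*The bounds* (i) *and* (ii) *hold for every sufficient semidefinite condition that is also necessary when $A\succeq0$ and $\operatorname{rank}A\le2$.*

*Proof.* (i) Let $R$ be the product of the $R_j$ with even $j\le m$. Then $R^2\ge P$, and the product over odd $j$ is at least $R$.

Read the numbers $x_j-p_j$ with even index as the digits of a mixed radix integer, and divide this integer by $R$. Call the result $z(x)$. Define $y(x)$ in the same way from the odd indices, again dividing by $R$. The map $(z,y)$ is affine, and its image on $\mathcal F$ lies between $Z_R^2$ and $Z_R\times R^{-1}\mathbb Z$.

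For $h\in H_R$ put $t_h(x)=y(x)-az(x)-b$. The inequality $t_h^2\ge\rho^2$ is valid on $\mathcal F$, so the condition accepts its data. Let $\theta_h$ consist of these data and suitable auxiliary variables.

By sufficiency, for each $x\in\mathcal F$ the function $(A,d,\gamma,\xi)\mapsto f(x)-\gamma$ is nonnegative wherever $\mathcal M\succeq0$. Apply Lemma 4.1 to one preimage of each point of $Z_R^2$. This gives (3.1) with $U_h=\operatorname{diag}(\mathcal M(\theta_h),1)$. Theorem 3.1 now yields the claim.

(ii) Form $R$ and $t_h$ from the variables $x_1,\dots,x_{m-1}$ only. Since $R\ge R_2\ge R_m$, we have $R^3\ge P$. Put $\zeta(x)=\pm(x_m-\bar x_m)$, with the sign chosen so that $\zeta=1$ is feasible, and let

$$f_h(x)=\big(t_h(x)-(1-\zeta)t_h(\bar x)\big)^2+\rho^2\zeta(\zeta-2).$$

This function is convex, its Hessian has rank at most two, and $f_h(\bar x)=0$. It equals $t_h^2-\rho^2\ge0$ when $\zeta=1$. It is also nonnegative at every other integer value of $\zeta$. Hence $\bar x$ is a global minimizer.

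Now argue as in (i), using the functions $f(x)-f(\bar x)$ at points with $\zeta(x)=1$.

(iii) The first inequality follows by substituting $\gamma=f(\bar x)$. For the second, fix one of the $P$ values of $(x_2,\dots,x_n)$. The requirement $f\ge\gamma$ then says that an affine function is nonnegative on $\operatorname{conv}\{(i,i^2):i=p_1,\dots,q_1\}$. Its coefficients are linear in $(A,d,\gamma)$.

By [4], this polygon is a linear image of a polyhedron with $O(\log R_1)$ facets. Linear programming duality turns the requirement into $O(\log R_1)$ linear inequalities with auxiliary variables. Placing all $P$ systems on the diagonal of one matrix completes the proof. □

**Example 4.1.** Let $\mathcal F=\{0,\dots,2^k-1\}^2\times\{0,1\}$. This box has encoding length $O(k)$, and global optimality for a rational quadratic objective can be decided in polynomial time [2]. Conditions $[NC1]$ and $[SC1]$ have constant size. Nevertheless, at every $\bar x\in\mathcal F$, the smallest necessary and sufficient semidefinite condition has size $2^{\Theta(k)}$. For the box $\{0,\dots,2^k-1\}\times\{0,1\}^2$, size $O(k)$ suffices.

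**Corollary 4.1.** *Consider a family of boxes with $L=\emptyset$ and $n\ge2$. Then $s(\mathcal F)$ is polynomially bounded in the encoding length of $\mathcal F$ if and only if $P$ is. If $n\ge3$, the same holds for $s(\mathcal F,\bar x)$, for any choice of the points $\bar x$.*

*Proof.* Combine the three parts of Theorem 4.1. □

**Corollary 4.2.** *If the polytope*

$$\operatorname{conv}\{(x_1,x_2,x_1^2,x_1x_2,x_2^2):x_1,x_2\in\{0,\dots,R-1\}\}$$

*is a linear image of the solution set of a linear matrix inequality of order $r$, then $r\ge cR^c$.*

*Proof.* For $h\in H_R$, the inequality $t(h,x/R)^2-\rho^2\ge0$ is affine in the five coordinates and valid on the polytope. Apply Lemma 4.1 to it, and evaluate at one preimage of each vertex. This gives (3.1) with matrices of order $r+1$. □

**Remark 4.1.** The number of variables in Theorem 4.1(i) and Corollary 4.2 cannot be lowered, by Theorem 4.1(iii). Integrality cannot be dropped, by [1]. The proof gives no useful numerical value of $c$. It also does not determine $s(\mathcal F,\bar x)$ when there are exactly two integer variables, since part (ii) uses a third one, which may be binary.
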